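# Exponential rates and polynomial over-parametrization for convolutional image classifiers learned by stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary classification of randomly deformed template images is studied. Kohler and Sänger (2026) proved that a linear combination of convolutional neural networks trained by stochastic gradient descent attains the rate $1/\sqrt n$, up to logarithms. Their number of networks is exponential in the number of pixels and in the size $m$ of a discretized deformation class. It is shown that the same estimate converges exponentially fast whenever the two classes of normalized images have positive distance, and that under their assumptions it attains the uniform rate $1/n$, up to logarithms. With smaller networks, the same algorithm needs only polynomially many networks and gradient steps. Started from uniformly distributed weights, it then attains the rate $m^{1+\epsilon}/n$, up to logarithms, and still converges exponentially fast for each distribution.

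*AMS classification:* Primary 62G05; secondary 62G20.

*Key words and phrases:* Convolutional neural networks, exponential convergence, image classification, max-pooling, stochastic gradient descent.

## 1. Introduction

### 1.1. Image deformation

We work in the model of Chen, Langer and Schmidt-Hieber (2024). Two templates $f_0,f_1:\mathbb R^2\to[0,\infty)$ and a class $\mathcal A$ of bijections of $\mathbb R^2$ are given. One draws independently a class $k\sim\mathrm{Bernoulli}(\pi)$, a deformation $A\in\mathcal A$ with distribution $Q_1$ and a brightness $\eta>0$ with distribution $Q_2$. The observation consists of the label $Y=2k-1$ and the $d\times d$ image

$$X_{i,j}=d^2\,\eta\int_{[(i-1)/d,\,i/d]\times[(j-1)/d,\,j/d]}f_k(A(u))\,du. \tag{1}$$

A classifier $\hat C_n$ is computed from a sample $\mathcal D_n$ of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Its quality is measured by $\mathbf P\{Y\ne\hat C_n(X)\}$.

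### 1.2. Results in Kohler and Sänger (2026)

Chen, Langer and Schmidt-Hieber obtained the rate $(\log n)/n$ for convolutional neural networks (CNNs) which minimize the empirical risk. Kohler and Sänger replaced this minimization by projected stochastic gradient descent (SGD), applied to a linear combination of $K_n$ CNNs.

Let $m$ be the size of a discretization of $\mathcal A$ with accuracy $1/d$, and let $D$ be the separation of the templates (see Section 3). Their Theorem 1 assumes $D^2>c/d$ and

$$\frac{K_n}{n\log n\cdot\exp(c\,d^2m^2(\log m)^3)}\to\infty. \tag{2}$$

It states that for large $n$

$$\mathbf P\{Y\ne\hat C_n(X)\}\le c\cdot\frac{(\log n)^{3/2}\,d^2\log d\cdot m(\log m)^2}{\sqrt n}. \tag{3}$$

The exponential factor in (2) ensures that some of the randomly initialized networks already classify perfectly. Their simulations suggest convergence faster than (3), with far fewer networks than (2) demands.

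### 1.3. Main results

We improve this theorem in three ways.

1. For the unchanged estimate of Kohler and Sänger, the right-hand side of (3) can be replaced by $e^{-cn}$, where $c>0$ depends on the distribution. This holds whenever the two classes of normalized images have positive distance. In model (1) it suffices that $D\ge c/d$, and no discretization of $\mathcal A$ is needed.

2. Under their assumptions, the same estimate attains the rate $(\log n)^4/n$ uniformly in $\pi,Q_1,Q_2$. Thus SGD matches the rate in $n$ known for empirical risk minimization, up to logarithms.

3. The exponential over-parametrization can be avoided. We keep the assumptions and the algorithm, and use smaller networks with periodic convolution. For every fixed $\epsilon\in(0,1]$, with a number of weights and gradient steps polynomial in $n$, $d$ and $m$, we obtain for all $n\ge3$
$$\mathbf P\{Y\ne\hat C_n(X)\}\le c\cdot\frac{m^{1+\epsilon}\log d\,(\log n)^3}{n}.$$
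This estimate also converges exponentially fast.

The third result does not require any single initial network to be a good classifier. It rests on two inequalities for a Gaussian filter followed by max-pooling. Suppose that two images have distance $\rho$ after optimal translation. Then the difference of their pooled responses has variance at most $\rho^2$ (Lemma 3), and it is at least of order $\rho^2$ with constant probability (Lemma 4). In model (1), neither inequality deteriorates with the number of pooling positions.

### 1.4. Discussion of related results

The training algorithm is due to Kohler, Krzyżak and Sänger (2025). Exponential rates under low noise conditions were proved by Koltchinskii and Beznosova (2005) and Audibert and Tsybakov (2007). For regularized SGD with kernels or random features they were proved by Pillaud-Vivien, Rudi and Bach (2018), Nitanda and Suzuki (2019) and Yashima, Nitanda and Suzuki (2021). The objective here has no strongly convex penalty. We use instead that the margins and the Lipschitz bound of the estimate both grow like $\log n$. Bousquet et al. (2021) study the general difference between uniform rates and rates for a fixed distribution.

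Margin conditions on infinitely wide networks are used, for example, by Ji and Telgarsky (2020). Dirksen et al. (2021) show that random fully connected networks make separated sets linearly separable. Dirksen, Finke and Geuchen (2026) construct translation-invariant CNNs which interpolate given data. Brutzkus and Globerson (2020) analyze gradient descent for max-pooling networks on images built from orthogonal, non-overlapping patterns.

Max-pooled random filters are studied under the name *max filtering* by Cahill et al. (2022) and Mixon and Qaddura (2022). Their bounds on the bi-Lipschitz distortion grow polynomially with the number of translations, which is too fast for our purpose.

Several tools below are borrowed. Lemma 1 builds on the regret bound of Zinkevich (2003). Lemma 4 is related to anti-concentration of Gaussian maxima (Chernozhukov, Chetverikov and Kato (2015)). Lemma 5 combines the Fourier view of random features (Rahimi and Recht (2007)) with the amplification used in locality-sensitive hashing (Indyk and Motwani (1998)). The counting arguments behind the uniform bounds follow Schapire et al. (1998) and Zhang (2002).

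### 1.5. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix. We set $\sigma(t)=t_+=\max\{t,0\}$, $T_1t=\max\{-1,\min\{1,t\}\}$, $\varphi(t)=\log(1+e^{-t})$ and $\operatorname{sinc}t=(\sin t)/t$.

The normalized images $Z=X/\|X\|$ and $Z_i=X_i/\|X_i\|$ lie in $\mathbb S=\{z\in[0,1]^{d\times d}:\|z\|=1\}$. The support of $(Z,Y)$ is denoted by $\mathcal S$, and $\mathcal S_y=\{z:(z,y)\in\mathcal S\}$. The constants $c_1,c_2,\dots$ are absolute.

### 1.6. Outline

Section 2 defines the estimates and Section 3 states the results. The proofs follow in Section 4. They use a general theorem, which is proved in the appendix.

## 2. Definition of the estimates

Let $f_\vartheta:\mathbb S\to\mathbb R$ be a network whose weights range over a compact convex set $\Theta$ with nonempty interior. Put $h_\vartheta=T_1f_\vartheta$ and

$$f_{(\mathbf w,\boldsymbol\vartheta)}(z)=\beta_n\sum_{k=1}^{K_n}w_k\,h_{\vartheta_k}(z).$$

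Start with $\mathbf w^{(0)}=0$. Draw $\vartheta_1^{(0)},\dots,\vartheta_{K_n}^{(0)}$ uniformly from $\Theta$, independently of each other and of the data. The constraint sets are

$$\mathcal W=\Big\{\mathbf w\in[0,\infty)^{K_n}:\sum_kw_k\le1,\ \|\mathbf w\|^2\le\alpha_n\Big\},\qquad \mathcal B=\{\boldsymbol\vartheta\in\Theta^{K_n}:\|\boldsymbol\vartheta-\boldsymbol\vartheta^{(0)}\|\le1\}.$$

The number of steps $t_n$ is a multiple of $n$, and the stepsize is $\lambda_n=1/t_n$. In each epoch of $n$ steps, the indices $j_t$ run through some permutation of $1,\dots,n$. For $t=0,\dots,t_n-1$ set

$$\mathbf w^{(t+1)}=\mathrm{Proj}_{\mathcal W}\big(\mathbf w^{(t)}-\lambda_n\nabla_{\mathbf w}\varphi(Y_{j_t}f_{(\mathbf w^{(t)},\boldsymbol\vartheta^{(t)})}(Z_{j_t}))\big),$$

$$\boldsymbol\vartheta^{(t+1)}=\mathrm{Proj}_{\mathcal B}\big(\boldsymbol\vartheta^{(t)}-\lambda_n\nabla_{\boldsymbol\vartheta}\varphi(Y_{j_t}f_{(\mathbf w^{(t)},\boldsymbol\vartheta^{(t)})}(Z_{j_t}))\big).$$

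Any convention may be used at points of non-differentiability. Finally,

$$\hat{\mathbf w}=\frac1{t_n}\sum_{t=0}^{t_n-1}\mathbf w^{(t)},\qquad f_n=f_{(\hat{\mathbf w},\boldsymbol\vartheta^{(t_n)})},\qquad \hat C_n(x)=\operatorname{sign}f_n(x/\|x\|).$$

This is the algorithm analyzed by Kohler and Sänger. We write

$$L_n=\mathbf P\{Y\ne\hat C_n(X)\mid\mathcal D_n,\boldsymbol\vartheta^{(0)}\}$$

and consider two choices of $f_\vartheta$.

**Topology I (Kohler and Sänger).** There are $2m$ filters $\omega_j\in\mathbb R^{d\times d}$, with outputs

$$\max_{1\le i_1,i_2\le d}\sigma\Big(\sum_{r_1,r_2=1}^d\omega_{j,r_1,r_2}\,z_{i_1+r_1-1,\,i_2+r_2-1}\Big), \tag{4}$$

where $z$ is zero outside the grid. These outputs enter a fully connected ReLU network with $1+2\lceil\log_2m\rceil$ hidden layers of $4m$ neurons. The hidden neurons have biases, and the output is linear without bias. In total there are $W=O(md^2+m^2\log(2m))$ weights, and $\Theta=[-1,1]^W$.

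**Topology II.** Extend $z$ by zeros to $G=(\mathbb Z/2d\mathbb Z)^2$, and let $(S_sz)_i=z_{i+s}$ be the cyclic shift. For a filter $\omega\in\mathbb R^G$ put

$$M_\omega(z)=\max_{s\in G}\langle\omega,S_sz\rangle,\qquad o_\omega(z)=\sigma(M_\omega(z)).$$

Thus $o_\omega$ is a periodic convolution followed by ReLU and max-pooling. The network has $q$ channels and computes

$$f_\vartheta(z)=a_{q+1}\,\psi\Big(a_0+\sum_{j=1}^qa_j\,o_{\omega_j}(z)\Big),$$

where $\psi(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)=(1-|t|)_+$. For a parameter $R>0$, the set $\Theta$ is given by

$$\|\omega_j\|\le2d,\quad |a_j|\le R\quad(j=1,\dots,q),\qquad |a_0|\le B:=2dqR+1,\qquad|a_{q+1}|\le1.$$

## 3. Main results

We use the following assumptions on model (1).

**Assumption 1.** *The templates are supported in $[0,1]^2$, satisfy $|f_k(u)-f_k(u')|\le C_L\|u-u'\|_1$, and have $\|f_k\|_{L^2}\ge C_0>0$.*

**Assumption 2.** *The class $\mathcal A$ contains the identity. For each $A\in\mathcal A$, both $f_0\circ A$ and $f_1\circ A$ are supported in $[0,1]^2$. The partial derivatives of both components of $A$ exist and are bounded in absolute value by $C_{\mathcal A}$.*

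**Assumption 3 (with accuracy $\delta$).** *There are $m$ elements of $\mathcal A$ with the following property. For each $A\in\mathcal A$ one can find an $A'$ among them and an $s\in\mathbb Z^2$ such that both functions $f_k\circ A'(\cdot+s/d)$ are supported in $[0,1]^2$ and*

$$\sup_{u\in[0,1]^2}\|A'(u+s/d)-A(u)\|_\infty\le\delta .$$

The assumptions of Kohler and Sänger imply these with $\delta=1/d$. The separation of the templates is $D=\max\{D(f_0,f_1),D(f_1,f_0)\}$, where

$$D(f,g)=\inf_{A,A'\in\mathcal A,\ a\in\mathbb R,\ s\in\mathbb R^2}\frac{\|a\,f\circ A(\cdot+s)-g\circ A'\|_{L^2}}{\|g\|_{L^2}}.$$

Taking $a=0$ shows that $D\le1$. Throughout, $\Lambda\ge2$ denotes the constant of Lemma 2 below. It depends only on $C_L$, $C_{\mathcal A}$ and $C_0$.

Our first result concerns the original estimate.

**Theorem 1.** *Let $(X,Y)$ take values in $([0,\infty)^{d\times d}\setminus\{0\})\times\{-1,1\}$. Fix $m\in\mathbb N$, $b>0$ and $\alpha\in(0,1]$. Define $\hat C_n$ with Topology I and*

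$$\beta_n=b\log n,\qquad\alpha_n=\alpha/n,\qquad K_n/n\to\infty,\qquad t_n=n^2K_n.$$

**a)** *If $\mathcal S_1\cap\mathcal S_{-1}=\emptyset$, then there is a $c>0$ such that for all sufficiently large $n$*

$$\mathbf P\{Y\ne\hat C_n(X)\}\le\mathbf P\{L_n>0\}\le e^{-cn}. \tag{5}$$

*In model (1), the hypothesis holds under Assumptions 1 and 2 if $D\ge\Lambda/d$.*

**b)** *Suppose that the model and $m$ satisfy the hypotheses of Theorem 1 of Kohler and Sänger (2026), and that $b>\max\{1,d/2\}$. Then there is an $n_0$, not depending on $\pi,Q_1,Q_2$, such that for $n\ge n_0$*

$$\mathbf P\{Y\ne\hat C_n(X)\}\le c_1\cdot\frac{b^2\,W(\log n)^4}{n}.$$

**Remark 1.** The parameters of Kohler and Sänger are a special case. They take $\alpha=d^{-4}\exp(-c(\log m)^2)$ and $b=c'd/2$, with $c'>1$ in their proof, and (2) implies $K_n/n\to\infty$. By (5), their trained classifier has error exactly zero outside an event of exponentially small probability.

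Our second result removes the exponential over-parametrization.

**Theorem 2.** *Let Assumptions 1–3 hold in model (1), let $\epsilon\in(0,1]$, and suppose that*

$$D\ge\frac\Lambda d\qquad\text{and}\qquad D^2\ge\frac{20160\,\Lambda^4}{\sqrt\epsilon}\cdot\delta. \tag{6}$$

*Put $N=2m\lceil2\sqrt{\log(2d)}\,\rceil$. Use Topology II with*

$$q=2\lceil50\log(2N)\rceil,\qquad R=\frac{\sqrt\epsilon}{21\Lambda\delta}.$$

*With $\gamma=1/(80BN^{1+\epsilon})$, choose*

$$\beta_n=\frac{4\log n}\gamma,\qquad K_n\ge\frac{64\,nB}{\gamma^2},\qquad\alpha_n=\frac\gamma{K_n},\qquad t_n=nK_n\lceil\beta_n^2\rceil .$$

*Then for every $n\ge3$*

$$\mathbf P\{Y\ne\hat C_n(X)\}\le c_2\cdot\frac{m^{1+\epsilon}\log d\,(\log n)^3}{n}. \tag{7}$$

*Moreover, (5) holds for some $c>0$ and all sufficiently large $n$.*

**Remark 2.** For $\delta=1/d$ and fixed $\epsilon$, condition (6) follows from the condition of Kohler and Sänger that $D^2>c/d$ with $c$ sufficiently large. Up to logarithms, $n\,d^6m^{2+2\epsilon}$ networks and $n^2d^{10}m^{4+4\epsilon}$ steps then suffice. Each network has $O(d^2\log N)$ weights.

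For affine deformations with bounded coefficients, Assumption 3 holds for every $\delta\le1$ with $m=O(\delta^{-6})$. Choosing $\delta$ proportional to $D^2$ then gives polynomial size under the weaker condition $D\ge\Lambda/d$.

**Remark 3.** No estimate converges faster than exponentially for all distributions covered by Theorem 1 a). To see this, choose $f,f',A$ such that $f$, $f\circ A$, $f'$ and $f'\circ A$ give four distinct normalized images. Let $\pi=1/2$ and $\eta=1$. In one model use the templates $(f,f\circ A)$ and no deformation. In a second model use $(f,f')$, with $Q_1$ uniform on $\{\mathrm{id},A\}$.

In both models, with probability at least $4^{-n}$, the sample contains only the image of $f$. The image of $f\circ A$ has probability at least $1/4$ in both, with opposite labels. Hence the two misclassification probabilities sum to at least $4^{-n-1}$.

**Remark 4.** The exponent in (5) depends on the distribution and may be very small. Polynomial dependence of the size on $d$ and $m$ is proved only for Topology II, and we leave it open for Topology I. As in the analysis of Kohler and Sänger, the proofs use the training of the outer weights and only require the inner weights to stay in $\mathcal B$.

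## 4. Proofs

### 4.1. A general result

Let $\vartheta$ be uniform on $\Theta$. For a probability measure $\mu$ on $\mathcal S$ put

$$\mathcal E(\mu)=\mathbf E\Big(\int y\,h_\vartheta(z)\,\mu(dz,dy)\Big)^2.$$

We will use the conditions

$$|h_\vartheta(z)-h_{\vartheta'}(z')|\le C\,(\|\vartheta-\vartheta'\|+\|z-z'\|)\qquad(\vartheta,\vartheta'\in\Theta,\ z,z'\in\mathbb S), \tag{8}$$

$$\alpha_n\le\min\{1/n,\,(C\beta_n)^{-2}\},\qquad t_n\ge nK_n\beta_n^2. \tag{9}$$

Call the topology *symmetric* if there is a volume-preserving involution $\iota$ of $\Theta$ with $h_{\iota(\vartheta)}=-h_\vartheta$. Both of our topologies are symmetric, as one sees by changing the signs of the output weights.

**Theorem 3.** *Let $n\ge3$ and $\beta_n=b\log n$ with $b>0$. Let the topology be symmetric, and assume (8) and (9). Suppose that $\mathcal E(\mu)\ge\gamma>0$ for all probability measures $\mu$ on $\mathcal S$, and that $\alpha_n\ge\gamma/K_n$. Put*

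$$\kappa=\min\{1,b\gamma/4\},\qquad r_n=(n+1)e^{-K_n\gamma^2/32}.$$

**a)** *Partition $\mathcal S$ into finitely many Borel sets, each with constant label and with diameter at most $\kappa/(2bC)$. Let $p$ be the smallest nonzero probability of these sets. If $n^{\kappa/2}\ge306/p$, then*

$$\mathbf P\{L_n>0\}\le p^{-1}e^{-np/8}+r_n.$$

**b)** *If $b=4/\gamma$, $\alpha_n=\gamma/K_n$ and $\mathbf E\,h_\vartheta(z)^2\le V$ for all $z\in\mathbb S$, then*

$$\mathbf P\{Y\ne\hat C_n(X)\}\le c_3\cdot\frac V\gamma\cdot\frac{(\log n)^3}n+2r_n.$$

The proof is given in Appendix A. It uses Lemmas 1 and 6 below.

### 4.2. Bound on the optimization error

Write $F_{\mathbf w}=f_{(\mathbf w,\boldsymbol\vartheta^{(0)})}$ and $\hat F=F_{\hat{\mathbf w}}$.

**Lemma 1.** *Assume (8) and (9). Then $|f_n-\hat F|\le1$ on $\mathbb S$. If, for some $\kappa\in(0,1]$, there is a $\mathbf w^*\in\mathcal W$ with $Y_iF_{\mathbf w^*}(Z_i)\ge\kappa\log n$ for $i=1,\dots,n$, then*

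$$\sum_{i=1}^n\varphi(Y_i\hat F(Z_i))\le28\,n^{1-\kappa}.$$

**Proof.** For $\mathbf w\in\mathcal W$ and $\boldsymbol\vartheta\in\mathcal B$, the Cauchy–Schwarz inequality gives

$$|f_{(\mathbf w,\boldsymbol\vartheta)}-F_{\mathbf w}|\le\beta_nC\sum_kw_k\|\vartheta_k-\vartheta_k^{(0)}\|\le\beta_nC\sqrt{\alpha_n}\le1. \tag{10}$$

This proves the first claim.

The function $\ell_t(\mathbf w)=\varphi(Y_{j_t}f_{(\mathbf w,\boldsymbol\vartheta^{(t)})}(Z_{j_t}))$ is convex, and $\|\nabla\ell_t\|^2\le K_n\beta_n^2$. Since the projection is nonexpansive,

$$\|\mathbf w^{(t+1)}-\mathbf w^*\|^2\le\|\mathbf w^{(t)}-\mathbf w^*\|^2-2\lambda_n\big(\ell_t(\mathbf w^{(t)})-\ell_t(\mathbf w^*)\big)+\lambda_n^2K_n\beta_n^2 .$$

By (10) and $\varphi(u)\le e^{-u}$, we have $\ell_t(\mathbf w^*)\le e\,n^{-\kappa}$. Summing over $t$ and using (9),

$$\frac1{t_n}\sum_{t=0}^{t_n-1}\ell_t(\mathbf w^{(t)})\le e\,n^{-\kappa}+\frac{\alpha_n}2+\frac{K_n\beta_n^2}{2t_n}\le(e+1)\,n^{-\kappa}. \tag{11}$$

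Let $t$ and $t'$ belong to the same epoch. Then $\|\mathbf w^{(t)}-\mathbf w^{(t')}\|\le n\lambda_n\sqrt{K_n}\,\beta_n$, so

$$|F_{\mathbf w^{(t)}}-F_{\mathbf w^{(t')}}|\le nK_n\beta_n^2/t_n\le1 .$$

The inequality $|\varphi'|\le\varphi$ implies $\varphi(u-2)\le e^2\varphi(u)$. Together with (10), this yields

$$\varphi(Y_{j_t}F_{\mathbf w^{(t')}}(Z_{j_t}))\le e^2\,\ell_t(\mathbf w^{(t)}).$$

Average over $t$ and $t'$ in the epoch, and then over the epochs. Jensen's inequality and (11) bound the empirical logistic risk of $\hat F$ by $e^2(e+1)n^{-\kappa}\le28n^{-\kappa}$. □

### 4.3. Bound on the approximation error

The aim of this subsection is a lower bound on $\mathcal E$ for Topology II. We first describe the two classes in the pseudometric

$$\rho(z,z')=\min_{s\in G}\|z-S_sz'\|.$$

Estimates of this type go back to Chen, Langer and Schmidt-Hieber (2024).

**Lemma 2.** *Under Assumptions 1 and 2 there is a $\Lambda\ge2$, depending only on $C_L,C_{\mathcal A},C_0$, with the following properties.*

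**a)** *For $z\in\mathcal S_1\cup\mathcal S_{-1}$ and $s,s'\in\mathbb Z^2$ we have $\|S_sz-S_{s'}z\|\le\Lambda\|s-s'\|_1/d$.*

**b)** *If $D\ge\Lambda/d$, then $\rho(z,z')\ge D/\Lambda$ for all $z\in\mathcal S_1$ and $z'\in\mathcal S_{-1}$.*

**c)** *Under Assumption 3, each $\mathcal S_y$ is a union of $m$ closed sets of $\rho$-diameter at most $\Lambda\delta$.*

**Proof.** All claims pass to closures, so it suffices to consider images generated by functions $g=f_k\circ A$. Such a $g$ satisfies $0\le g\le C_L$, and it is Lipschitz for $\|\cdot\|_1$ with constant $\ell=2C_LC_{\mathcal A}$. The Jacobian determinant of $A$ is at most $2C_{\mathcal A}^2$ in absolute value. The change of variables formula for Lipschitz bijections therefore gives $\|g\|_{L^2}^2\ge C_0^2/(2C_{\mathcal A}^2)$.

Let $P$ be the orthogonal projection in $L^2(\mathbb R^2)$ which averages over the grid squares of side $1/d$. It commutes with translations by $s/d$, $s\in\mathbb Z^2$. Furthermore,

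$$\|g-Pg\|_{L^2}\le\frac{2\ell}d,\qquad C_L\ge\|Pg\|_{L^2}\ge\int g\ge\frac{C_0^2}{2C_{\mathcal A}^2C_L}=:\tau. \tag{12}$$

Put $\hat g=Pg/\|Pg\|_{L^2}$, and let $z,z'$ be the normalized images of $g,g'$. Because of the zero padding,

$$\langle z,S_sz'\rangle=\langle\hat g,\hat g'(\cdot+s/d)\rangle_{L^2}\qquad\text{for }\|s\|_\infty\le d.$$

The right-hand side vanishes for $\|s\|_\infty\ge d$. Hence

$$\rho(z,z')=\min_{s\in\mathbb Z^2}\|\hat g-\hat g'(\cdot+s/d)\|_{L^2}.$$

a) A shift by one pixel changes $\hat g$ by at most $\sqrt2\,\ell/(\tau d)$ in $L^2$. Now apply the triangle inequality.

b) By symmetry we may assume that $D=D(f_0,f_1)$. Let $g=f_1\circ A$ and $g'=f_0\circ A'$. By (12) and the definition of $D$,

$$\|\hat g-\hat g'(\cdot+s/d)\|_{L^2}\ge\Big\|\frac g{\|Pg\|_{L^2}}-\frac{g'(\cdot+s/d)}{\|Pg'\|_{L^2}}\Big\|_{L^2}-\frac{4\ell}{\tau d}\ge\frac{C_0D}{C_L}-\frac{4\ell}{\tau d}.$$

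This is at least $D/\Lambda$ if $D\ge\Lambda/d$ and $\Lambda$ is large enough.

c) Take $A'$ and $s$ from Assumption 3, and let $g'=f_k\circ A'$. Then $\|g-g'(\cdot+s/d)\|_{L^2}\le2C_L\delta$. The inequality $\|u/\|u\|-v/\|v\|\,\|\le2\|u-v\|/\|u\|$ gives $\rho(z,z')\le4C_L\delta/\tau$. So each class is covered by $m$ closed $\rho$-balls of this radius. □

In the next two lemmas, $\zeta$ is a standard Gaussian vector in $\mathbb R^G$. We use the following result of Brascamp and Lieb (1976, Theorem 5.1): if $U$ is a convex set of positive probability, then

$$\operatorname{Var}(\langle\zeta,v\rangle\mid\zeta\in U)\le\|v\|^2\qquad(v\in\mathbb R^G). \tag{13}$$

**Lemma 3.** *For all $z,z'\in\mathbb R^G$,*

$$\operatorname{Var}\big(M_\zeta(z)-M_\zeta(z')\big)\le\rho(z,z')^2,\qquad|\mathbf EM_\zeta(z)-\mathbf EM_\zeta(z')|\le2\sqrt{\log(2d)}\;\rho(z,z').$$

**Proof.** Since $M_\zeta$ is shift invariant, we may assume that $v=z'-z$ has norm $\rho(z,z')$. We have $M_\zeta(z')-M_\zeta(z)\le M_\zeta(v)$ and $\mathbf EM_\zeta(v)\le\sqrt{2\log|G|}\,\|v\|$. The same holds with $z$ and $z'$ interchanged, which proves the second claim.

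For the first claim put $z_t=z+tv$. The function $t\mapsto M_\zeta(z_t)$ is convex and piecewise linear. With $\Xi_t$ denoting its right derivative,

$$M_\zeta(z')-M_\zeta(z)=\int_0^1\Xi_t\,dt.$$

By Minkowski's inequality, it suffices to show $\operatorname{Var}\Xi_t\le\|v\|^2$ for all but finitely many $t$.

Each affine map $t\mapsto S_sz_t-S_{s'}z_t$ either vanishes identically or has at most one zero. So for all but finitely many $t$, the equality $S_sz_t=S_{s'}z_t$ implies $S_sv=S_{s'}v$. Fix such a $t$, and consider the convex cones

$$U_s=\{\omega:\langle\omega,S_sz_t\rangle=M_\omega(z_t)\}=S_sU_0 .$$

They cover $\mathbb R^G$, and any two of them coincide or meet in a null set. Almost surely on $\{\zeta\in U_s\}$,

$$\Xi_t=\langle\zeta,S_sv\rangle=\langle S_s^{-1}\zeta,v\rangle.$$

As $S_s$ is orthogonal, the conditional law of $\Xi_t$ given $\zeta\in U_s$ is that of $\langle\zeta,v\rangle$ given $\zeta\in U_0$. This law is the same for every $s$, so it is also the unconditional law of $\Xi_t$. Now apply (13). □

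**Lemma 4.** *Let $z,z'\in\mathbb S$, and let $\bar M\ge1$ be an upper bound on $\mathbf E\,o_\zeta(z)$ and $\mathbf E\,o_\zeta(z')$. Then*

$$\mathbf P\Big\{|o_\zeta(z)-o_\zeta(z')|\ge\frac{\rho(z,z')^2}{16\bar M}\Big\}\ge\frac1{12}.$$

**Proof.** Assume $\rho=\rho(z,z')>0$, and put $t=1/(8\bar M)$. Let $\mathcal O$ be the set of all shifts of $z$ and of $z'$. It consists of unit vectors. Let $H(\omega)=\max_{u\in\mathcal O}\langle\omega,u\rangle$. For $u\in\mathcal O$, let $E_u$ be the set of those $\omega$ for which $u$ is the unique maximizer and $0\le H(\omega)\le8\bar M$.

Ties have probability zero. Moreover $\mathbf P\{H(\zeta)\ge0\}\ge1/2$ and $\mathbf E\,H(\zeta)_+\le2\bar M$. Markov's inequality therefore gives

$$\sum_{u\in\mathcal O}\mathbf P\{\zeta\in E_u\}\ge\frac14.$$

On $E_u+tu$, the vector $u$ is still the unique maximizer. Hence these translated sets are disjoint. For $\omega\in E_u$, the ratio of the Gaussian densities at $\omega+tu$ and at $\omega$ is

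$$e^{-tH(\omega)-t^2/2}\ge e^{-1-1/128}>1/3.$$

So the union of the translated sets has probability at least $1/12$.

Let $\omega\in E_u$, and suppose that $u$ is a shift of $z$; the other case is symmetric. Every shift $u'$ of $z'$ satisfies $0\le\langle u,u'\rangle\le1-\rho^2/2$. Consequently

$$o_{\omega+tu}(z)=H(\omega)+t,\qquad o_{\omega+tu}(z')\le H(\omega)+t(1-\rho^2/2).$$

The difference is at least $t\rho^2/2=\rho^2/(16\bar M)$. □

**Lemma 5.** *In the setting of Theorem 2, $\mathcal E(\mu)\ge\gamma$ for every probability measure $\mu$ on $\mathcal S$. Moreover, $\mathbf E\,h_\vartheta(z)^2=1/(9B)$ for all $z\in\mathbb S$.*

**Proof.** Note that (6) implies $d\ge2$, and hence $N\ge6$. For two images $z,z'$ write $\Delta(\omega)=o_\omega(z)-o_\omega(z')$. This function is positively homogeneous in $\omega$. A filter $\omega$ which is uniform on the ball of radius $2d$ can be represented as $\omega=\varrho\,\zeta/\|\zeta\|$, with $\varrho$ independent of $\zeta$.

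In the *first step* we treat nearby images. By Lemmas 2 c) and 3, the mean $\mathbf EM_\zeta(z)$ varies by at most $2\sqrt{\log(2d)}\,\Lambda\delta$ on each set in Lemma 2 c). Subdivide these sets according to the value of the mean. This gives a Borel partition of $\mathcal S$ into at most $N$ parts with constant label. On each part, both the $\rho$-diameter and the variation of the mean are at most $\Lambda\delta$.

Let $z,z'$ lie in the same part. Since $\varrho^2\le4d^2=\mathbf E\|\zeta\|^2$, and $\|\zeta\|$ is independent of $\zeta/\|\zeta\|$, Lemma 3 yields

$$\mathbf E\Delta(\omega)^2\le\mathbf E\Delta(\zeta)^2\le\mathbf E\big(M_\zeta(z)-M_\zeta(z')\big)^2\le2\Lambda^2\delta^2. \tag{14}$$

In the *second step* we treat images with different labels. The Sudakov–Fernique inequality (Vershynin (2018), Theorem 7.2.11) states that if the increments of a centered Gaussian process are dominated in $L^2$ by those of another, then so is its expected maximum. By Lemma 2 a), it applies to $\langle\zeta,S_sz\rangle$ and $\sqrt2\,\Lambda\langle\zeta',s\rangle/d$, where $s\in\{0,\dots,2d-1\}^2$ and $\zeta'$ is standard Gaussian in $\mathbb R^2$. Thus, for $z\in\mathcal S_1\cup\mathcal S_{-1}$,

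$$\mathbf E\,o_\zeta(z)\le\mathbf EM_\zeta(z)+\mathbf E(-\langle\zeta,z\rangle)_+\le\frac{4\Lambda}{\sqrt\pi}+\frac1{\sqrt{2\pi}}\le3\Lambda .$$

Also,

$$\mathbf P\{\varrho/\|\zeta\|<1/10\}\le\mathbf P\{\varrho<d\}+\mathbf P\{\|\zeta\|>10d\}\le2^{-16}+1/25.$$

For $z\in\mathcal S_1$ and $z'\in\mathcal S_{-1}$, Lemmas 2 b) and 4 now give

$$\mathbf P\Big\{|\Delta(\omega)|\ge\frac{D^2}{480\Lambda^3}\Big\}\ge\frac1{12}-\frac1{25}-2^{-16}\ge\frac1{25}. \tag{15}$$

By (6), $RD^2/(480\Lambda^3)\ge2$.

In the *third step* we combine the $q$ channels. Put $u(z)=\sum_{j=1}^qa_jo_{\omega_j}(z)$ and let $1\le|\xi|\le2$. By independence,

$$k_\xi(z,z'):=\mathbf E\,e^{i\xi(u(z)-u(z'))}=\big(\mathbf E\operatorname{sinc}(\xi R\Delta(\omega))\big)^q.$$

This is nonnegative because $q$ is even. We have $100\log(2N)\le q\le202\log N$.

If $z,z'$ lie in the same part, then $\operatorname{sinc}t\ge1-t^2/6$ and (14) give

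$$k_\xi(z,z')\ge\Big(1-\frac43\cdot\frac\epsilon{441}\Big)^q\ge e^{-2q\epsilon/441}\ge N^{-\epsilon}.$$

If their labels differ, then (15) and the bound $|\operatorname{sinc}t|\le1/2$ for $|t|\ge2$ give

$$k_\xi(z,z')\le(1-1/50)^q\le(2N)^{-2}.$$

The squared $\mu$-masses of the parts sum to at least $1/N$. Therefore

$$\mathbf E\Big|\int y\,e^{i\xi u(z)}d\mu\Big|^2=\iint yy'\,k_\xi(z,z')\,d\mu\,d\mu\ge N^{-1-\epsilon}-(2N)^{-2}\ge\tfrac12N^{-1-\epsilon}. \tag{16}$$

In the *fourth step* we integrate over $a_0$ and $a_{q+1}$. Here $h_\vartheta=f_\vartheta$, because $|f_\vartheta|\le1$. Since $|u(z)|\le B-1$, the function $a_0\mapsto\psi(a_0+u(z))$ vanishes outside $[-B,B]$. The Fourier transform of $\psi$ is $\operatorname{sinc}^2(\xi/2)$, so Plancherel's theorem gives

$$\mathcal E(\mu)=\frac13\cdot\frac1{2B}\cdot\frac1{2\pi}\int_{\mathbb R}\operatorname{sinc}^4(\xi/2)\;\mathbf E\Big|\int y\,e^{i\xi u(z)}d\mu\Big|^2d\xi .$$

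Restrict the integral to $1\le|\xi|\le2$, where $\operatorname{sinc}^4(\xi/2)\ge\sin^41>1/2$. By (16),

$$\mathcal E(\mu)\ge\frac{1}{24\pi BN^{1+\epsilon}}\ge\gamma.$$

Finally, $\mathbf E\,h_\vartheta(z)^2=(6B)^{-1}\int\psi^2=1/(9B)$. □

### 4.4. Generalization error

The next lemma is a form of the classical double sample argument.

**Lemma 6.** *Let $\mathcal F$ be a class of functions on $\mathbb S$, and let $L\ge1$. Suppose that for any $2n$ labeled points $(z_i,y_i)$ there is a family $\mathcal I$ of at most $e^L$ subsets of $\{1,\dots,2n\}$ such that for each $F\in\mathcal F$ some $I\in\mathcal I$ satisfies*

$$\{i:y_iF(z_i)\le1\}\subseteq I\subseteq\{i:y_iF(z_i)<3\}. \tag{17}$$

*Then every $\tilde F\in\mathcal F$ computed from $\mathcal D_n$ satisfies*

$$\mathbf P\Big\{Y\tilde F(Z)\le1,\ \sum_{i=1}^n\varphi(Y_i\tilde F(Z_i))\le28\Big\}\le\frac{c_4L}n.$$

**Proof.** Extend the sample by $n$ further independent copies, and put

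$$\Psi=\sup_{F\in\mathcal F}\big(\#\{i>n:Y_iF(Z_i)\le1\}-2\,\#\{i\le n:Y_iF(Z_i)<3\}\big)_+.$$

Since $28/\varphi(3)<600$, the probability in the lemma is at most $(1200+\mathbf E\Psi)/n$.

The law of $\Psi$ is unchanged if the observations $i$ and $n+i$ are swapped with probability $1/2$, independently for each $i$. Condition on the $2n$ points before swapping. For $I\in\mathcal I$, let $I_1$ and $I_2$ count the members of $I$ which end up in the first and second half.

The expectation of $(3/2)^{I_2-2I_1}$ factors over the pairs. A pair with zero, one or two members in $I$ contributes $1$, $(3/2+4/9)/2$ or $2/3$, respectively. So this expectation is at most one. By (17), $\mathbf E(3/2)^\Psi\le1+e^L$. Jensen's inequality gives $\mathbf E\Psi\le\log(1+e^L)/\log(3/2)$. □

### 4.5. Proof of Theorem 1

The network is a composition of locally Lipschitz maps, and $\Theta\times\mathbb S$ is compact. Hence (8) holds with some $C=C(d,m)$, and (9) holds for large $n$.

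**a)** We show that $\gamma:=\inf_\mu\mathcal E(\mu)>0$. The functional $\mathcal E$ is a double integral of a continuous kernel on the compact set $\mathcal S$. It is therefore weakly continuous and attains its infimum.

Suppose that $\mathcal E(\mu)=0$. Let $\mu_1$ and $\mu_{-1}$ be the measures on $\mathbb S$ obtained by restricting $\mu$ to the two labels, and put $\nu=\mu_1-\mu_{-1}$. By continuity in $\vartheta$,

$$\int h_\vartheta\,d\nu=0\qquad\text{for every }\vartheta\in\Theta.$$

Let $\mathcal U$ be the set of filters $\omega\in\mathbb R^{d\times d}$ with $\|\omega\|<1$ whose entries are positive and strictly increasing in each index. It is nonempty and open. For $\omega\in\mathcal U$ and $z\in\mathbb S$, the maximum in (4) is attained at $(i_1,i_2)=(1,1)$, because $z\ge0$. So it equals $\langle\omega,z\rangle\in[0,1]$.

For each $t\in[-1,1]$, using one neuron per hidden layer, we can thus realize

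$$h_\vartheta(z)=\tfrac12\,\sigma(\langle\omega,z\rangle-t).$$

The functions $\sigma(\cdot-t)$, $t\in[-1,1]$, span all continuous piecewise linear functions on $[0,1]$. By density,

$$\int\langle\omega,z\rangle^l\,\nu(dz)=0\qquad(\omega\in\mathcal U,\ l=0,1,2,\dots).$$

The left-hand side is a polynomial in $\omega$, so it vanishes identically. Hence all moments of the compactly supported measure $\nu$ vanish, and $\mu_1=\mu_{-1}$. This is impossible, since these measures have disjoint supports and their masses sum to one. Thus $\gamma>0$.

For large $n$ we have $\alpha_n\ge\gamma/K_n$ and $K_n\ge n$. The number $\kappa$ and the partition in Theorem 3 a) do not depend on $n$. So for large $n$

$$\mathbf P\{L_n>0\}\le p^{-1}e^{-np/8}+(n+1)e^{-n\gamma^2/32},$$

which gives (5). The statement on model (1) follows from Lemma 2 b).

**b)** We use one fact from Kohler and Sänger (2026, (42)–(44)), which builds on Chen, Langer and Schmidt-Hieber (2024). Under their hypotheses there is a $\vartheta^*\in\Theta$, not depending on $\pi,Q_1,Q_2$, such that $Yf_{\vartheta^*}(Z)\ge2/d$ almost surely.

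Since $1/b<\min\{1,2/d\}$, by (8) there is a neighborhood of $\vartheta^*$ in $\Theta$ on which $Yh_\vartheta(Z)\ge1/b$. This neighborhood has positive volume. As $K_n/n\to\infty$, Hoeffding's inequality shows that for large $n$, with probability at least $1-1/n$, it contains at least $n/\alpha$ of the initial vectors. On this event, let $\mathbf w^*$ be the uniform probability vector on their indices. Then Lemma 1 applies with $\kappa=1$.

We next verify the hypothesis of Lemma 6 for $\mathcal F=\{F_{\mathbf w}:\mathbf w\in\mathcal W\}$, conditionally on $\boldsymbol\vartheta^{(0)}$. Fix $2n$ points and $\mathbf w\in\mathcal W$. Draw $J=\lceil8\beta_n^2\log(8n)\rceil$ weight vectors independently, choosing $\vartheta_k^{(0)}$ with probability $w_k$ and the zero vector with the remaining probability. By Hoeffding's inequality, with probability at least $1/2$, the average of the corresponding functions $\beta_nh_\vartheta$ is within $1/2$ of $F_{\mathbf w}$ at all $2n$ points.

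Divide $\Theta$ into $n^W$ equal cubes, and replace each drawn vector by the center of its cube. For large $n$, this changes the average by at most $\beta_nC\sqrt W/n\le1/4$. For the resulting function $F'$, the set $I=\{i:y_iF'(z_i)<2\}$ satisfies (17). There are at most $n^{WJ}$ such functions, so we may take

$$L=WJ\log n\le c_5\,b^2W(\log n)^4.$$

By Lemma 1, a misclassification implies $Y\hat F(Z)\le1$. Lemma 6 therefore bounds the misclassification probability by $1/n+c_4L/n$. None of the lower bounds on $n$ used above involves $\pi$, $Q_1$ or $Q_2$. □

### 4.6. Proof of Theorem 2

By (6) and $D\le1$, we have $R\ge1$. The functions $\psi$ and $\sigma$ are 1-Lipschitz, and $o_\omega(z)\le2d$. Hence $h_\vartheta(z)$ is Lipschitz in $z$ with constant $2dqR$, and Lipschitz in $\vartheta$ with constant $2+2dq+qR$. So (8) holds with $C=2B$.

Since $B\gamma\le1$ and $(\log n)^2\le n$,

$$\alpha_nC^2\beta_n^2=\frac{64B^2(\log n)^2}{\gamma K_n}\le\frac{B\gamma\,(\log n)^2}n\le1.$$

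The remaining conditions in (9) are immediate. Moreover $K_n\gamma^2/32\ge2n$, so $r_n\le(n+1)e^{-2n}$.

By Lemma 5, Theorem 3 applies with $b=4/\gamma$ and

$$\frac V\gamma=\frac{80}9N^{1+\epsilon}\le c_6\,m^{1+\epsilon}\log d.$$

Part b) gives (7), and part a) gives (5). □

## A. Proof of Theorem 3

In the *first step* we construct the vector $\mathbf w^*$ needed in Lemma 1. Work in $L^2$ of the uniform distribution on $\Theta$. Let $H^*$ be the element of smallest norm in the closed convex hull of the functions $\vartheta\mapsto y\,h_\vartheta(z)$, $(z,y)\in\mathcal S$. Almost everywhere, $|H^*|\le1$ and $H^*\circ\iota=-H^*$. The minimality of $H^*$ and the assumption on $\mathcal E$ give

$$\mathbf E\{H^*(\vartheta)\,y\,h_\vartheta(z)\}\ge\|H^*\|_{L^2}^2\ge\gamma\qquad((z,y)\in\mathcal S).$$

Put $H=\gamma\,(H^*)_+/\|H^*\|_{L^2}^2$. Then $0\le H\le1$, and by symmetry

$$\mathbf EH(\vartheta)^2\le\gamma/2,\qquad\mathbf E\{H(\vartheta)\,y\,h_\vartheta(z)\}\ge\gamma/2\qquad((z,y)\in\mathcal S).$$

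Let $E_n$ be the event that

$$\frac1{K_n}\sum_kH(\vartheta_k^{(0)})^2\le\gamma\qquad\text{and}\qquad\frac1{K_n}\sum_kH(\vartheta_k^{(0)})\,Y_i\,h_{\vartheta_k^{(0)}}(Z_i)\ge\frac\gamma4\quad(i=1,\dots,n).$$

Hoeffding's inequality, applied conditionally on $\mathcal D_n$, gives $\mathbf P(E_n^c)\le r_n$. On $E_n$, the vector with entries $w_k^*=H(\vartheta_k^{(0)})/K_n$ belongs to $\mathcal W$, and

$$Y_iF_{\mathbf w^*}(Z_i)\ge\beta_n\gamma/4\ge\kappa\log n\qquad(i=1,\dots,n).$$

By Lemma 1,

$$\sum_{i=1}^n\varphi(Y_i\hat F(Z_i))\le28\,n^{1-\kappa}\qquad\text{on }E_n. \tag{18}$$

In the *second step* we prove a). Suppose that $E_n$ holds and $L_n>0$. Then some set of the partition has positive probability and contains a point $(z,y)$ with $yf_n(z)\le0$. By Lemma 1, $y\hat F(z)\le1$.

The function $\hat F$ is Lipschitz with constant $C\beta_n$. Hence $y\hat F\le1+(\kappa/2)\log n$ throughout this set. Since $\varphi(u)\ge e^{-u}/2$ for $u\ge0$, every training point in the set contributes at least $n^{-\kappa/2}/(2e)$ to (18). The number of such points is therefore at most

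$$56e\,n^{1-\kappa/2}\le153\,n^{1-\kappa/2}\le np/2.$$

By Chernoff's bound, a fixed set of probability at least $p$ contains so few training points with probability at most $e^{-np/8}$. The partition has at most $1/p$ such sets. This proves a).

In the *third step* we prove b). Here $\kappa=1$. Put

$$\Phi(z)=\frac{(h_{\vartheta_k^{(0)}}(z))_{k=1,\dots,K_n}}{\sqrt{2K_nV}}.$$

Taking a point mass for $\mu$ shows that $V\ge\gamma$. By Hoeffding's inequality, $\|\Phi\|\le1$ at all of $Z,Z_1,\dots,Z_n$, except on an event of probability at most $(n+1)e^{-2K_nV^2}\le r_n$.

Let $\tilde\Phi=\Phi\cdot1_{\{\|\Phi\|\le1\}}$. Wherever $\|\Phi\|\le1$, the function $\hat F$ agrees with $\tilde F=\langle\hat u,\tilde\Phi\rangle$, where

$$\hat u=\beta_n\sqrt{2K_nV}\,\hat{\mathbf w},\qquad\|\hat u\|^2\le\Gamma:=32\,\frac V\gamma\,(\log n)^2 .$$

We apply Lemma 6, conditionally on $\boldsymbol\vartheta^{(0)}$, to $\mathcal F=\{\langle u,\tilde\Phi\rangle:\|u\|^2\le\Gamma\}$. Given $2n$ labeled points, put $v_i=(y_i\tilde\Phi(z_i),1)$, so that $\|v_i\|^2\le2$. For $F=\langle u,\tilde\Phi\rangle\in\mathcal F$, the inner product of $(u,-2)$ with $v_i$ is at most $-1$ if $y_iF(z_i)\le1$, and at least $1$ if $y_iF(z_i)\ge3$.

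Novikoff's (1962) theorem states that if a vector $u^*$ separates points of norm at most $r$ with margin one, then the perceptron algorithm finds a strict separator after at most $r^2\|u^*\|^2$ updates. Hence these two groups of points are strictly separated, with the same signs, by a sum $u'$ of at most $2(\Gamma+4)$ terms of the form $\pm v_i$. The set $I=\{i:\langle u',v_i\rangle<0\}$ satisfies (17). There are at most $(4n+1)^{2(\Gamma+4)}$ such sums, so we may take $L=2(\Gamma+4)\log(4n+1)$.

A misclassification implies $Y\hat F(Z)\le1$. Combining (18) with Lemma 6, and adding the two exceptional events, we obtain

$$\mathbf P\{Y\ne\hat C_n(X)\}\le\frac{c_4L}n+2r_n\le c_3\cdot\frac V\gamma\cdot\frac{(\log n)^3}n+2r_n.\qquad\square$$
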